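# The Cost of Source-Target Similarities in Multi-Source Transfer Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint Gaussian process over many source domains is expensive, although transfer learning only prescribes how similar each source is to the target. In this paper, we ask for the cheapest valid joint model with given source-target similarities $\lambda_1,\dots,\lambda_N$. We first show that the number of sources a Cholesky factorization must couple at once is exactly the bin packing number of the $\lambda_i^2$. We then determine the optimal factorization cost up to a constant factor. With $n$ points per source and similarities bounded away from $\pm1$, it is $\Theta\big(n^3[N+(\sum_i|\lambda_i|^{4/3})^3]\big)$, and a simple grouping of the sources attains it. Finally, we prove that the same law, restated for the matrix multiplication exponent, governs all arithmetic algorithms for the determinant in the marginal likelihood.

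## 1. Introduction

*Multi-source transfer regression* (*MSTR*) uses several well-sampled source domains to predict in a target domain with few labels. In a *Gaussian process* (*GP*) model, the *source-target* (*S-T*) similarity of the $i$-th source is a coefficient $\lambda_i$ that multiplies its covariance with the target.

Wei et al. (2017) identified two obstacles to placing all sources in one *GP*. First, their covariance function $TC_{MS}$, which sets every source-source coefficient to one, is valid only when all $\lambda_i$ coincide. Second, $N$ sources of $n$ points cost $\mathcal O(N^3n^3)$ operations. They therefore stacked $N$ single-source models, at cost $\mathcal O(Nn^3)$.

The source-source coefficients, however, are free to be chosen. Setting them to $\lambda_i\lambda_j$ is always valid, but gives a dense matrix. Setting them to zero is as cheap as stacking, but is valid only when $\sum_i\lambda_i^2\le1$. This raises a question: *how cheap can a valid joint GP with the given S-T similarities be?*

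In this work, we answer the question for three measures of cost. We find the optimal width of a Cholesky factorization exactly (Theorem 1). We find its optimal storage and operation count up to constants, for all similarities (Theorems 2 and 3). Since a dense model might still admit a fast algorithm, for instance through a low-rank coefficient matrix, we then prove an unconditional lower bound over all coefficients and all arithmetic programs (Theorem 4).

## 2. Related Work

The single-source transfer covariance function is due to Cao et al. (2010). Free coefficients for all domain pairs appear in (Bonilla et al., 2008) and, for *MSTR*, in (Wei et al., 2023). The closest work to ours is (Tighineanu et al., 2024), which obtains an exact joint *GP* with cost linear in $N$ by assuming uncorrelated sources. We characterize when linear cost is possible, which includes cases where that assumption is invalid, and we find the best cost otherwise. Fast exact methods for specially structured kernels and designs (Sorokin et al., 2026) are complementary to this study.

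Several of our tools come from combinatorics. Lemma 1 translates the theory of orthonormal representations of graphs (Lovász, 1979; Grötschel et al., 1986), and we do not claim it as new. Eq. (3) refines a local clique bound of Brause et al. (2016), and our groupings adapt shelf packing (Coffman et al., 1980).

Baur and Strassen (1983) showed that dense determinants are as hard as matrix multiplication. We need a corresponding statement for every sparsity pattern that the similarities permit. For this we pass to an expanding subgraph, in the manner of Komlós and Szemerédi (1996), and build clique minors from random walks, an idea of Krivelevich and Sudakov (2009) developed in (Krivelevich & Nenadov, 2021). We know of no earlier work that minimizes the cost of a joint *GP* subject to its *S-T* similarities.

## 3. Problem Statement

There are $N$ sources with $n$ labeled points each, and a target, indexed by $0$, with at most $n$. All domains share a covariance function $k$. We are given $0<|\lambda_i|\le1$ and define the *weights* $w_i=\lambda_i^2$. They are ordered so that $w_1\ge\dots\ge w_N$, and $w_j=0$ for $j>N$. For $p>1$, let
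$$N_p=\sum_{i=1}^N w_i^{1-1/p},\qquad\text{so that}\qquad N_2=\sum_i|\lambda_i|,\quad N_3=\sum_i|\lambda_i|^{4/3}.$$

A *completion* of $\boldsymbol\lambda$ is a *positive semi-definite* (*PSD*) matrix $\mathbf B=(B_{ij})_{i,j=0}^N$ with unit diagonal and $B_{0i}=\lambda_i$. It assigns covariance $B_{ij}k(\mathbf x,\mathbf x')$ to points of domains $i$ and $j$. The *PSD* requirement is sufficient for validity by the Schur product theorem, and necessary for validity under every $k$, as a constant $k$ shows. Each single-source model is a marginal of the resulting *GP*. Given the Gram matrix $\mathbf K$ of $k$, the training covariance $\mathbf C$ has blocks $B_{ij}\mathbf K_{ij}$, plus a fixed diagonal noise term.

Let $G(\mathbf B)$ be the graph on the sources that joins $i\neq j$ when $B_{ij}\ne0$. A block Cholesky factorization eliminates the sources in some order, and the target last. Disregarding accidental cancellation, it fills $G(\mathbf B)$ to a chordal graph $H$. Conversely, every chordal $H\supseteq G(\mathbf B)$ has an order with no fill outside $H$ (Rose, 1972). If source $i$ has $d_i$ later neighbours in $H$, define for $p\in\{2,3\}$
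$$F_p(H)=\sum_i\big[(d_i+1)^p-d_i^p\big].$$
To leading order in $n$, the source part of the factor has $F_2n^2/2$ entries and takes $F_3n^3/3$ operations. The target changes these by a bounded factor. Classifying tuples by their first eliminated member shows that $F_p(H)$ counts the ordered $p$-tuples of sources, with repetition, that lie in a common clique.

We study three quantities, each minimized over all completions:

- $W(\boldsymbol\lambda)$, the least possible size of the largest clique of $H$, that is, one plus the least treewidth of $G(\mathbf B)$;
- $F_p(\boldsymbol\lambda)$, the least possible $F_p(H)$;
- $A(\boldsymbol\lambda,n)$, the least number of operations $+,-,\times,\div$ in a straight-line program with real constants that computes $\det\mathbf C$ from the entries of an arbitrary positive definite $\mathbf K$.

## 4. *GP* with Sparse Transfer Covariance Function

In this section, we determine how sparse a valid model can be.

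### 4.1. Valid Sparsity Patterns

**Lemma 1.** *For a chordal graph $H$ on the sources, the following are equivalent:*

*(i) some completion has $G(\mathbf B)\subseteq H$;*

*(ii) every independent set of $H$ has total weight at most one;*

*(iii) there is a random clique $Q$ of $H$, possibly empty, with $\Pr(i\in Q)=w_i$ for all $i$.*

*Moreover, (i) implies (ii) for every graph.*

*Proof.* Under (i), $\mathbf B$ is the Gram matrix of unit vectors $u_0,\dots,u_N$. The vectors of an independent set are orthonormal, so Bessel's inequality for $u_0$ gives (ii).

Chordal graphs are perfect. In a perfect graph, a nonnegative vector whose sum over each independent set is at most one is a convex combination of indicator vectors of cliques (Chvátal, 1975). Hence (ii) implies (iii).

Under (iii), take the random variables $u_0=1$ and $u_i=\mathbf 1\{i\in Q\}/\lambda_i$. Their second moments form a completion with
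$$B_{ij}=\Pr(i,j\in Q)/(\lambda_i\lambda_j)\qquad(i,j\ge1),\tag{1}$$
which vanishes on non-adjacent pairs. □

In particular, we may give each source a half-open interval of length $w_i$ in $[0,1)$, and let $Q$ consist of the sources covering a uniform random point. Eq. (1) then gives a completion whose graph is the interval graph, which is chordal.

**Theorem 1.** *$W(\boldsymbol\lambda)\le b$ if and only if $\lambda_1^2,\dots,\lambda_N^2$ can be packed into $b$ bins of capacity one.*

*Proof.* Necessary condition: A chordal graph with cliques of size at most $b$ is $b$-colourable. By Lemma 1, each colour class fits in a bin.

Sufficient condition: For each bin, lay the intervals of its sources end to end in $[0,1)$. Each bin is then an independent set, so no clique has more than $b$ members. □

Thus $\sum_i\lambda_i^2\le W(\boldsymbol\lambda)\le2\sum_i\lambda_i^2+1$, since an optimal packing has at most one bin that is at most half full. For rational weights, deciding whether the sources can be coupled along a forest ($b=2$) is NP-complete, as it contains the Partition problem.

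### 4.2. Optimal Factorization Cost

**Theorem 2.** *Let $p\in\{2,3\}$ and $w_1<1$. Then*
$$\max\{N,\,N_p^{\,p}\}\;\le\;F_p(\boldsymbol\lambda)\;\le\;\Big(N^{1/p}+\frac{N_p}{1-w_1}\Big)^p.$$

*Proof.* Lower bound: Take $H$ and $Q$ as in Lemma 1, and let $q_i$ be the size of the largest clique containing $i$. Counting tuples by their first entry gives
$$F_p(H)\ge\sum_iq_i^{\,p-1}\ge N.\tag{2}$$
Every $i\in Q$ has $q_i\ge|Q|$. Therefore, for every $r>0$,
$$\sum_{i:\,q_i\le r}\frac{w_i}{q_i}=\mathbb E\sum_{i\in Q:\,q_i\le r}\frac1{q_i}\le\Pr(|Q|\le r).\tag{3}$$
In particular $\sum_iw_i/q_i\le1$, and Hölder's inequality yields
$$N_p\le\Big(\sum_i\frac{w_i}{q_i}\Big)^{1-1/p}\Big(\sum_iq_i^{\,p-1}\Big)^{1/p}\le F_p(H)^{1/p}.$$

Upper bound: The following construction works for every real $p>1$. Put $\theta=N_p/(1-w_1)$, and cut the sorted sources into consecutive groups $V_1,V_2,\dots$. If $t_g$ is the largest weight not yet assigned, then $V_g$ takes the next $\lceil\theta t_g^{1/p}\rceil$ sources, or all that remain. For every group but the last,
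$$\sum_{i\in V_g}w_i^{1-1/p}\ge\theta\,t_g^{1/p}\,t_{g+1}^{1-1/p}\ge\theta\,t_{g+1}.$$
Hence $\sum_gt_g\le w_1+N_p/\theta=1$.

Draw $Q$ by choosing group $g$ with probability $t_g$, or no group with the remaining probability, and keeping each member $i$ independently with probability $w_i/t_g$. By eq. (1), we obtain a completion with
$$B_{ij}=\begin{cases}\lambda_i\lambda_j/t_g,& i\ne j\text{ both in }V_g,\\0,& i,j\text{ in different groups.}\end{cases}\tag{4}$$
Its graph is a disjoint union of at most $N$ cliques. By Minkowski's inequality, its cost is
$$\sum_g|V_g|^p\le\sum_g\big(1+\theta t_g^{1/p}\big)^p\le(N^{1/p}+\theta)^p.\tag{5}$$
This proves the upper bound. □

**Corollary 1.** *If $\max_i|\lambda_i|$ is bounded away from one, then some valid joint GP can be factorized at the stacking cost $\mathcal O(Nn^3)$ if and only if $\sum_i|\lambda_i|^{4/3}=\mathcal O(N^{1/3})$. If $w_1\to0$ and $N_3^3/N\to\infty$, then $F_3(\boldsymbol\lambda)=(1+o(1))N_3^3$.*

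The quantity $N_3$ is therefore an effective number of sources: no valid model is cheaper to factorize than a dense *GP* on $nN_3$ points.

### 4.3. Nearly Perfect Sources

The dependence on $1-w_1$ cannot be dropped. Take $h$ sources of weight one and $h^3$ sources of weight $h^{-3}$. By Lemma 1, each source of weight one is adjacent to every other source. So $F_3\ge h^5$, while $N+N_3^3=\mathcal O(h^3)$.

To cover such cases, let $\Psi_p(\boldsymbol\lambda)$ be the minimum of $\sum_im_i^{p-1}$ over positive integers $m_1,\dots,m_N$ satisfying
$$\sum_{i:\,m_i\le\kappa}\frac{w_i}{m_i}\le1-w_\kappa\qquad\text{for all }\kappa=1,2,\dots\tag{6}$$

**Theorem 3.** *For every $\boldsymbol\lambda$ and $p\in\{2,3\}$,*
$$2^{1-p}\,\Psi_p(\boldsymbol\lambda)\le F_p(\boldsymbol\lambda)\le p\,4^{p-1}\,\Psi_p(\boldsymbol\lambda).$$

*Proof.* Lower bound: Eqs. (2) and (3) did not use $w_1<1$. If $|Q|\le\kappa/2$, then at least $\kappa/2$ of the indices $1,\dots,\kappa$ are absent from $Q$. The expected number of absent indices is at most $\kappa(1-w_\kappa)$, so Markov's inequality gives $\Pr(|Q|\le\kappa/2)\le2(1-w_\kappa)$. By eq. (3), the choice $m_i=2q_i$ satisfies eq. (6). Now apply eq. (2).

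Upper bound: Let $(m_i)$ satisfy eq. (6). For $\kappa=1,2,4,\dots$, let class $\kappa$ consist of the sources with $\kappa/2<m_i\le\kappa$. Cut each class, in order of decreasing weight, into groups of size $\kappa$, the last possibly smaller. Let $R$ be the union of the first groups of all classes. Give each $a\in R$ the interval $[1-w_a,1)$.

Give every other group a slot whose length is its largest weight, and place the intervals of its members inside that slot. This length is at most the mean weight of the preceding group in the class. Lay the slots end to end from $0$, in increasing order of class. By eq. (6), the slots of the classes up to $\kappa$ lie in $[0,1-w_\kappa)$.

A source $i\notin R$ of class $\kappa$ thus meets only its own group and those $a\in R$ with $w_a>w_\kappa$. Including $i$, these are fewer than $2\kappa<4m_i$ sources. So at most $p\sum_{i\notin R}(4m_i)^{p-1}$ clique tuples have an entry outside $R$.

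For any $x>0$, fewer than $4x$ members of $R$ have $m_i\le x$. The $j$-th smallest $m_i$ in $R$ therefore exceeds $j/4$. The remaining tuples number at most
$$|R|^p\le p\sum_{j\le|R|}j^{p-1}\le p\sum_{i\in R}(4m_i)^{p-1}.$$
Adding the two counts completes the proof. □

The lower bounds of this section use only condition (ii) of Lemma 1. They therefore hold for any joint covariance function, even with domain-specific kernels. In that case $\lambda_i$ is the *S-T* correlation at any one input, and two sources are joined when their cross-covariance is not identically zero.

The results also cover well-conditioned coefficient matrices. Indeed, a completion satisfies $\mathbf B\succeq\varepsilon\mathbf I$ exactly when $(\mathbf B-\varepsilon\mathbf I)/(1-\varepsilon)$ is a completion of $\boldsymbol\lambda/(1-\varepsilon)$, and both have the same graph.

## 5. Complexity Analysis

We now allow arbitrary arithmetic programs. Let $\omega\in[2,3)$ be the exponent of matrix multiplication, and let $L=\log_2(2N)$. Implied constants are absolute unless subscripted.

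**Theorem 4.** *There are constants $c,c'>0$ such that, for every $\boldsymbol\lambda$ and $n\ge c'L$,*
$$A(\boldsymbol\lambda,n)\ge c\,n^\omega\Big[N+\big(N_\omega/L^6\big)^\omega\Big].$$
*If $w_1<1$, then for every $p>\omega$,*
$$A(\boldsymbol\lambda,n)=\mathcal O_p\Big(n^p\Big[N+\big(N_p/(1-w_1)\big)^p\Big]\Big).$$

We need two lemmas. Fix a completion, and let $\Gamma$ be the graph on the source data points that joins two points when their sources are equal or adjacent in $G(\mathbf B)$. A *clique minor* of order $t$ consists of $t$ disjoint connected vertex sets, called branch sets, with an edge between every two.

### 5.1. From Clique Minors to Matrix Products

We use two published results.

- A program with $a$ operations yields a program for the gradient of its output with at most $3a$ non-scalar multiplications and divisions (Baur & Strassen, 1983).
- Let $\mathbf X_j,\mathbf Y_j,\mathbf Z_j$ be $h_j\times h_j$ matrices of distinct variables. If $\sum_j\operatorname{tr}(\mathbf X_j\mathbf Y_j\mathbf Z_j)$ has border rank at most $r$, meaning that it is a limit of tensors of rank at most $r$, then $\sum_jh_j^\omega\le r$ (Schönhage, 1981; Bürgisser et al., 1997, Chapters 15 and 20).

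**Lemma 2.** *Suppose $\Gamma$ has vertex-disjoint clique minors of orders $t_j\ge3$. If a program computes $\det\mathbf C$ with $a$ operations, then $6a\ge\sum_j\lfloor t_j/3\rfloor^\omega$.*

*Proof.* Consider the gradient program at an input where all its divisions are defined. A product satisfies
$$\nabla^2(fg)=f\,\nabla^2g+g\,\nabla^2f+\nabla f\otimes\nabla g+\nabla g\otimes\nabla f.$$
Solving this identity for $\nabla^2f$ treats a quotient. By induction, the Hessians of all intermediate results lie in the span of $6a$ rank-one matrices. So the third derivative of $\det\mathbf C$ with respect to $\mathbf K$ has rank at most $6a$ on a dense set, and border rank at most $6a$ at every symmetric $\mathbf K$.

Let $\mathcal V$ be the space of symmetric matrices on the training points whose off-diagonal support lies in $\Gamma$. The map $\mathbf K\mapsto\mathbf C$ has an affine right inverse on $\mathcal V$. Hence the third derivative of $\det|_{\mathcal V}$ has border rank at most $6a$ everywhere.

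Regard each point outside the minors as a further branch set. Let $\mathbf U$ be the incidence matrix of points against branch sets, and $\boldsymbol\Lambda$ the Laplacian of the edges inside branch sets. Let $\boldsymbol\Delta$ be diagonal, with entry $1/b$ at each point of a branch set of size $b$. Then $\mathbf M_\varepsilon=\boldsymbol\Delta+\boldsymbol\Lambda/\varepsilon$ is positive definite and lies in $\mathcal V$. Since branch sets are connected, $\mathbf M_\varepsilon^{-1}\to\mathbf U\mathbf U^{\mathsf T}$ as $\varepsilon\downarrow0$. Thus, as polynomials in $\mathbf E\in\mathcal V$,
$$\frac{\det(\mathbf M_\varepsilon+\mathbf E)}{\det\mathbf M_\varepsilon}\longrightarrow\det(\mathbf I+\mathbf U^{\mathsf T}\mathbf E\mathbf U).\tag{7}$$

In the $j$-th minor, select three disjoint families of $\lfloor t_j/3\rfloor$ branch sets. For every two branch sets in different families, put a new variable on one edge joining them. Set all other entries of $\mathbf E$ to zero. Then $\mathbf U^{\mathsf T}\mathbf E\mathbf U$ is block diagonal, with nonzero blocks
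$$\begin{bmatrix}\mathbf 0&\mathbf X_j&\mathbf Z_j^{\mathsf T}\\\mathbf X_j^{\mathsf T}&\mathbf 0&\mathbf Y_j\\\mathbf Z_j&\mathbf Y_j^{\mathsf T}&\mathbf 0\end{bmatrix}.$$
The cubic part of the right side of eq. (7) is the sum of the principal $3\times3$ minors of $\mathbf U^{\mathsf T}\mathbf E\mathbf U$, namely $2\sum_j\operatorname{tr}(\mathbf X_j\mathbf Y_j\mathbf Z_j)$. On the left side, the part trilinear in $(\mathbf X,\mathbf Y,\mathbf Z)$ is a scaled restriction of the third derivative at $\mathbf M_\varepsilon$. The limit therefore has border rank at most $6a$, and Schönhage's inequality applies. □

### 5.2. From Similarities to Clique Minors

**Lemma 3.** *Suppose $\nu$ sources induce a subgraph of $G(\mathbf B)$ whose independent sets have size at most $\alpha$, and $D=\lfloor\nu/(4\alpha)\rfloor\ge1$. If $n\ge c'L$, then $\Gamma$ has vertex-disjoint clique minors of orders $t_j\ge3$ with*
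$$\sum_jt_j^\omega=\Omega\big(\nu D^{\omega-1}(n/L^5)^\omega\big).$$

*Proof.* Let $V$ be any set of at least $\nu/2$ of these sources. We find one minor among their points, and then repeat.

*An expanding subgraph.* Take an edge-maximal subgraph $G'$ of $G(\mathbf B)[V]$ with degrees at most $D$. By maximality, its vertices of degree below $D$ induce in $G(\mathbf B)$ a graph with degrees below $D$. That graph is $D$-colourable, so it has at most $D\alpha\le|V|/2$ vertices. Hence $G'$ has at least $D|V|/4$ edges.

Let $e(\cdot)$ count edges of $G'$, and put $\gamma=1/L$. Choose a nonempty $P\subseteq V$ maximizing $e(P)/|P|^{1+\gamma}$, and write $s=|P|$. Since $|V|^\gamma\le2$, we have $e(P)\ge sD/8$, and consequently $s\ge D/4$. For $X\subset P$ with $|X|=xs\le s/2$, the choice of $P$ gives
$$e(X,P\setminus X)\ge e(P)\big[1-x^{1+\gamma}-(1-x)^{1+\gamma}\big]\ge e(P)\,x\,(1-2^{-\gamma})\ge\frac{\gamma D|X|}{16}.$$

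Consider the walk on $P$ that moves to each $G'$-neighbour in $P$ with probability $1/(2D)$ and otherwise stays. It is symmetric and lazy, with conductance at least $\gamma/32$. Its spectral gap is at least half the squared conductance (Sinclair & Jerrum, 1989). So, for some $\tau=\mathcal O(L^3)$, every $\tau$-step transition probability is at least $(1-\frac1{4s})/s$.

*Two walks are likely to touch.* Let $r=\lceil\sqrt{s/D}\,\rceil$, so that $r\le s$ and $r\le3\sqrt{s/D}$. For independent uniform points $x_1,\dots,x_r,y_1,\dots,y_r$ of $P$, let $Z$ count the pairs $(i,j)$ with $x_i,y_j$ adjacent in $G'$. Then $\mathbb EZ=2r^2e(P)/s^2\ge1/4$, and
$$\mathbb EZ^2\le(\mathbb EZ)^2+\big(1+2(r-1)D/s\big)\mathbb EZ\le(\mathbb EZ)^2+5\,\mathbb EZ.$$
Thus $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/21$.

Now observe two independent walks every $\tau$ steps, during a round of $r\tau$ steps. Given the past, the law of the $2r$ observations is pointwise at least $(1-\frac1{4s})^{2s}\ge\frac12$ times the uniform law. In each round, the walks therefore visit adjacent vertices with conditional probability at least $1/42$. For some $\ell=\mathcal O(L^4\sqrt{s/D})$, two walks with $\ell$ positions fail to do so with probability at most $1/(4N^2)$.

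*Many walks.* Run $m=\lceil s/\ell\rceil\le N$ such walks independently, from uniform starting points. Each visits a given source with probability at most $\min\{1,\ell/s\}\le2/m$. The probability that $b$ or more walks visit that source is at most $2^b/b!$, which is below $1/(4N)$ for some $b=\mathcal O(L)$. By a union bound, there is an outcome in which every two walks visit adjacent sources and no source is visited by more than $b$ walks.

Choose $c'$ so that $n\ge3b$, and make $\lfloor n/b\rfloor$ copies of each walk. Each source is visited by at most $n$ copies, so every copy can be given its own data point in each source it visits. These point sets are disjoint, connected in $\Gamma$, and pairwise adjacent. They form a clique minor of order $t=m\lfloor n/b\rfloor\ge3$, with $t=\Omega(n\sqrt{sD}/L^5)$. As $s\ge D/4$ and $\omega\ge2$,
$$t^\omega=\Omega\big(sD^{\omega-1}(n/L^5)^\omega\big).$$

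Start with all $\nu$ sources, remove $P$, and repeat while at least $\nu/2$ remain. The sizes $s$ add up to more than $\nu/2$, which proves the lemma. □

### 5.3. Proof of Theorem 4

*Proof.* Lower bound: Fix a completion and a program with $a$ operations. The points of each source form a clique of $\Gamma$, so Lemma 2 gives $a=\Omega(Nn^\omega)$. This suffices if $N_\omega\le16LN^{1/\omega}$, so assume otherwise.

The weights that are at most $1/N$ contribute at most $N^{1/\omega}\le N_\omega/2$ to $N_\omega$. The others fall in at most $L$ dyadic ranges. Some range $(x,2x]$ therefore contains $\nu$ weights with
$$\nu x^{1-1/\omega}\ge N_\omega/(4L)>4N^{1/\omega}.$$
Raising this to the power $\omega$ gives
$$\nu(\nu x)^{\omega-1}\ge\big(N_\omega/(4L)\big)^\omega>4^\omega N,$$
and hence $\nu x>4$. By Lemma 1, independent sets among these $\nu$ sources have size at most $\alpha=1/x$. Lemma 3 applies with $D=\lfloor\nu x/4\rfloor\ge\nu x/8$. Together with Lemma 2, it gives $a=\Omega\big((nN_\omega/L^6)^\omega\big)$.

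Upper bound: Use the completion of eq. (4) with exponent $p$. The source part of $\mathbf C$ is block diagonal, with positive definite blocks of order $n|V_g|$. Block recursion (Strassen, 1969) gives the determinant and inverse of each block in $\mathcal O_p((n|V_g|)^p)$ operations. The same bound covers its contribution to the Schur complement on the target points. The determinant of that complement costs $\mathcal O_p(n^p)$. Eq. (5) bounds the total. □

Since $N_p\le N_\omega$ for $p>\omega$, the two bounds meet. If $w_1$ is bounded away from one and $n\to\infty$ with $n\ge c'L$, then
$$A(\boldsymbol\lambda,n)=\Big(n^\omega\Big[N+\Big(\sum_i|\lambda_i|^{2-2/\omega}\Big)^{\omega}\Big]\Big)^{1+o(1)},$$
whatever the value of $\omega$ is.

## 6. Examples

**Equal similarities.** Take 15 sources with $\lambda_i=1/2$. Uncorrelated sources are invalid, and a dense model has $F_3=3375$. Four groups of sizes $4,4,4,3$ give a valid model of the form (4) with $F_3=219$. By Theorem 2, no completion goes below 211.

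**Decaying similarities.** Take $\lambda_i=0.9\,i^{-\beta}$ with $\beta$ fixed. Theorems 1 and 2 give the following orders of growth.

| Decay | Width $W$ | Storage $F_2$ | Operations $F_3$ |
|---|---|---|---|
| $0\le\beta<1/2$ | $N^{1-2\beta}$ | $N^{2-2\beta}$ | $N^{3-4\beta}$ |
| $\beta=1/2$ | $\log N$ | $N$ | $N$ |
| $\beta>1/2$ | $1$ | $N$ | $N$ |

At $\beta=1/2$, the sum $\sum_i\lambda_i^2$ diverges, yet an exact joint *GP* has the same order of cost as stacking.

## 7. Conclusions

We have determined how much computation a set of *S-T* similarities forces on a joint *GP*. The optimal width is a bin packing number, and the optimal Cholesky cost is characterized up to constants for all similarities. Away from perfect similarity, sorting and grouping the sources is optimal for Cholesky factorization up to a constant, and nearly optimal among all arithmetic programs for the determinant.

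These results concern exact inference with a general Gram matrix. They do not restrict approximate methods or algorithms for special kernels and designs. Nor do they compare predictive accuracy, which depends on the true relations between the sources.

## References

Baur, W. and Strassen, V. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

Bonilla, E. V., Chai, K. M., and Williams, C. Multi-task Gaussian process prediction. In *NIPS 20*, 2008.

Brause, C., Randerath, B., Rautenbach, D., and Schiermeyer, I. A lower bound on the independence number of a graph in terms of degrees and local clique sizes. *Discrete Applied Mathematics*, 209, 2016.

Bürgisser, P., Clausen, M., and Shokrollahi, M. A. *Algebraic Complexity Theory*. Springer, 1997.

Cao, B., Pan, S. J., Zhang, Y., Yeung, D.-Y., and Yang, Q. Adaptive transfer learning. In *AAAI*, 2010.

Chvátal, V. On certain polytopes associated with graphs. *Journal of Combinatorial Theory B*, 18, 1975.

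Coffman, E. G., Garey, M. R., Johnson, D. S., and Tarjan, R. E. Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM Journal on Computing*, 9, 1980.

Grötschel, M., Lovász, L., and Schrijver, A. Relaxations of vertex packing. *Journal of Combinatorial Theory B*, 40, 1986.

Komlós, J. and Szemerédi, E. Topological cliques in graphs II. *Combinatorics, Probability and Computing*, 5, 1996.

Krivelevich, M. and Nenadov, R. Complete minors in graphs without sparse cuts. *International Mathematics Research Notices*, 2021. arXiv:1812.01961.

Krivelevich, M. and Sudakov, B. Minors in expanding graphs. *Geometric and Functional Analysis*, 19, 2009.

Lovász, L. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.

Rose, D. J. A graph-theoretic study of the numerical solution of sparse positive definite systems of linear equations. In *Graph Theory and Computing*. Academic Press, 1972.

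Schönhage, A. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10, 1981.

Sinclair, A. and Jerrum, M. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82, 1989.

Sorokin, A. G., Robbe, P., Liu, Y.-C., Mak, S., and Hickernell, F. J. Fast multitask Gaussian processes, with application to surrogate modeling of the quark-gluon plasma. arXiv:2603.16014, 2026.

Strassen, V. Gaussian elimination is not optimal. *Numerische Mathematik*, 13, 1969.

Tighineanu, P., Grossberger, L., Baireuther, P., Skubch, K., Falkner, S., Vinogradska, J., and Berkenkamp, F. Scalable meta-learning with Gaussian processes. In *AISTATS*, 2024. arXiv:2312.00742.

Wei, P., Sagarna, R., Ke, Y., Ong, Y.-S., and Goh, C.-K. Source-target similarity modelings for multi-source transfer Gaussian process regression. In *ICML*, 2017.

Wei, P., Vo, T. V., Qu, X., Ong, Y.-S., and Ma, Z. Transfer kernel learning for multi-source transfer Gaussian process regression. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 45, 2023.
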